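\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\rst}{\mathrm{res}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}

\title{The restoration entropy of a generic $C^r$-diffeomorphism, $r\ge2$,\\
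is zero or exceeds its topological entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological entropy and restoration entropy are the critical data rates for two kinds of remote state estimation, the second being the more robust one. Kawan showed that their equality is exceptional among mixing $C^2$-Anosov diffeomorphisms. We remove the hyperbolicity and mixing assumptions. On every closed manifold and for $2\le r\le\infty$, the restoration entropy of a generic $C^r$-diffeomorphism is either zero or strictly larger than the topological entropy. For finite $r\ge3$, the same alternative holds almost surely after an explicit small random perturbation of any given diffeomorphism. The reason is that, after this perturbation, the Lyapunov spectrum of every ergodic measure of positive entropy can be shifted slightly upwards by passing to another ergodic measure. Zero exponents are allowed.
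\end{abstract}

\section{Introduction}

This paper concerns the price of robustness in estimating the state of a dynamical system over a digital channel. The data rate needed for an arbitrarily accurate estimate is the topological entropy $h_{\tp}$ \cite{Sav,MP1}. If the error must also stay proportional to the initial error, the critical rate is the restoration entropy $h_{\rst}\ge h_{\tp}$ of Matveev and Pogromsky \cite{MP1,MP2}.

Kawan \cite{Kaw} argued that this inequality should be strict for most systems. He proved that if a topologically mixing $C^2$-Anosov diffeomorphism satisfies $h_{\tp}=h_{\rst}$, then its measure of maximal entropy is an SRB measure and all invariant measures have the same sum of positive Lyapunov exponents. A perturbation at one periodic orbit destroys the latter property.

Related rigidity results are known outside the Anosov class. Buzzi, Crovisier and Sarig \cite{BCS} developed the thermodynamics of the unstable Jacobian for strongly positively recurrent diffeomorphisms, which include the $C^\infty$-diffeomorphisms of surfaces with positive entropy. Buzzi, Shi, Yang and Yang \cite{BSYY} treated one-dimensional expanding foliations of homogeneous growth. These works need hyperbolic measures or a uniformly expanded foliation. For a general diffeomorphism, the measures of large entropy may have zero exponents, and there may be no periodic orbit to perturb. Smoothness matters as well: Buzzi, Crovisier and Fisher \cite[Thm.~1]{BCF} proved that $h_{\tp}=h_{\rst}$ for $C^1$-generic conservative diffeomorphisms that robustly have no dominated splitting.

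Our main result, Theorem~\ref{thm_main}, confirms Kawan's expectation on every closed manifold, apart from systems whose restoration entropy vanishes. For $2\le r\le\infty$ and $c>0$, the $C^r$-diffeomorphisms with $h_{\tp}=h_{\rst}\ge c$ form a nowhere dense set. For finite $r\ge3$ we prove more: almost surely after a small random perturbation, every measure that maximizes the sum of the positive exponents has zero entropy. Nothing is assumed about hyperbolicity, domination, transitivity or the dimension.

The idea is the following. Positive entropy provides many orbit segments with almost the same endpoints and derivatives. Along any one of them, a single local perturbation could cancel a small error in the neutral directions. A probabilistic lemma shows that if many different local perturbations of a random map could do this, then the map almost certainly does it already. Repeating the correction at all scales, we obtain an orbit that keeps returning close to a typical reference orbit, but whose derivative grows a little faster.

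The probabilistic lemma is a version of the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}. Perturbations with many independent parameters have been used in dynamics by Moreira and Yoccoz \cite{MY} and by Kaloshin and Hunt \cite{KHu}, among others. For uniformly hyperbolic or expanding systems, zero entropy of typical maximizing measures is a known phenomenon \cite{Mor,GS}.

Sections~\ref{sec_tools} and~\ref{sec_res} state the known results that we use. Section~\ref{sec_results} contains the lemmas, the theorems and an example. Section~\ref{sec_end} describes what remains open.

\section{Tools from smooth ergodic theory}\label{sec_tools}

{\bf Notation:} Logarithms have base $2$, and measures are Borel probability measures. Throughout, $M$ is a smooth closed Riemannian manifold of dimension $d$. The space $\Diff^r(M)$, with $r$ an integer or $\infty$, carries the $C^r$-topology. A property is \emph{generic} if it holds on a countable intersection of open dense sets. For a linear map $A$, we denote by $A^{\wedge k}$ its $k$th exterior power and put $\|A^\wedge\|=\max_{k\ge0}\|A^{\wedge k}\|$. The letter $C$ stands for constants that may change from line to line.

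\subsection{Entropy}

We freely use the variational principle, the ergodic decomposition of entropy, and the theorems of Birkhoff, Kingman and Shannon--McMillan--Breiman. The Bowen balls of a map $T$ are
\[
 B_n(x,\ep)=\{y:\dist(T^jx,T^jy)<\ep\text{ for }0\le j<n\}.
\]
The three parts of the next theorem are due to Katok \cite{Kat}, Brin and Katok \cite{BK}, and Varandas \cite{Var}. The last is a metric version of the Ornstein--Weiss theorem.

\begin{Theorem}\label{thm_ent}
Let $\mu$ be ergodic for $T\in\Diff^1(M)$. For $\mu$-almost every $x$,
\[
 h_\mu(T)=\lim_{\ep\downarrow0}\liminf_{n\to\infty}\frac1n\log Q(n,\ep),
\]
where $Q(n,\ep)$ is any of the following:
\begin{enumerate}
\item[(i)] the least number of balls $B_n(\cdot,\ep)$ that cover a set of measure at least $1/2$;
\item[(ii)] $1/\mu(B_n(x,\ep))$;
\item[(iii)] the least $j\ge1$ with $T^jx\in B_n(x,\ep)$.
\end{enumerate}
\end{Theorem}

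\subsection{Lyapunov exponents and SRB measures}

An ergodic measure $\mu$ has Lyapunov exponents $\lambda_1(\mu)\ge\dots\ge\lambda_d(\mu)$. The sum of the first $k$ is the almost sure limit of $\frac1n\log\|\rmD T^n(x)^{\wedge k}\|$. We write $\lambda^+(\mu)$ for the sum of the positive exponents. For a non-ergodic measure, $\lambda^+$ is the average over the ergodic components, and for a periodic orbit it refers to the invariant measure on that orbit. Ruelle's inequality \cite{Rue} reads
\begin{equation}\label{eq_ruelle}
 h_\mu(T)\le\lambda^+(\mu).
\end{equation}
If $T$ is $C^2$, an ergodic measure with $h_\mu(T)=\lambda^+(\mu)>0$ is an SRB measure \cite{LY}.

We need the Oseledets--Pesin reduction theorem, see \cite[Thm.~S.2.10 and Lem.~S.2.12]{KH}.

\begin{Theorem}\label{thm_red}
Let $\mu$ be ergodic for $T$, let $A$ be a continuous automorphism, covering $T$, of a Euclidean vector bundle $E\to M$ of rank $k$, and let $\ep>0$. On an invariant set of full measure there are measurable linear isomorphisms $\Theta_x:\R^k\to E_x$ and a measurable function $\ell\ge1$ such that
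\[
 \|\Theta_x^{\pm1}\|\le\ell(x),\qquad \ell(T^{\pm1}x)\le2^\ep\ell(x),
\]
and $\Theta_{Tx}^{-1}A_x\Theta_x$ is block diagonal. There is one block for each distinct Lyapunov exponent $\lambda$ of $A$, in decreasing order, and its singular values lie in $[2^{\lambda-\ep},2^{\lambda+\ep}]$.
\end{Theorem}

The following consequence of Katok's closing lemma is due to Wang and Sun \cite{WS}.

\begin{Theorem}\label{thm_per}
Let $T\in\Diff^2(M)$ have an ergodic measure $\nu$ with exponents of both signs and no zero exponent. Then $T$ has hyperbolic periodic orbits whose exponents are arbitrarily close to those of $\nu$.
\end{Theorem}

\section{Restoration entropy and data rates}\label{sec_res}

Let $p(n,x,\ep)$ be the least number of $\ep$-balls that cover the image of the ball $B(x,\ep)$ under $T^n$. The restoration entropy of $T\in\Diff^1(M)$ is
\[
 h_{\rst}(T)=\lim_{n\to\infty}\frac1n\limsup_{\ep\downarrow0}\sup_x\log p(n,x,\ep).
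\]
We use it only through the formulas (see \cite{MP2} and \cite[Secs.~3 and~4]{Kaw})
\begin{equation}\label{eq_res}
 h_{\rst}(T)=\inf_{n\ge1}\frac1n\max_x\log\|\rmD T^n(x)^\wedge\|=\max_{\mu\text{ invariant}}\lambda^+(\mu).
\end{equation}
They show that $h_{\rst}$ is upper semicontinuous in the $C^1$-topology. Together with \eqref{eq_ruelle}, they give $h_{\tp}\le h_{\rst}$.

Suppose that an observer knows the initial state up to an error $\delta$ and receives further information through a noiseless channel. The system is \emph{observable} if any prescribed accuracy can be maintained forever, provided $\delta$ is small enough. It is \emph{regularly observable} if the accuracy $G\delta$ can be maintained for all small $\delta$, with $G$ fixed. The critical channel capacities for these goals are $h_{\tp}(T)$ and $h_{\rst}(T)$, respectively \cite{MP1,MP2}.

\section{Results}\label{sec_results}

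Five lemmas prepare the two theorems of this section.

\subsection{Semicontinuity}

Estimates like the first lemma originate in the theory of symbolic extensions \cite{DM,Bur}. Closely related results are proved in \cite{LuY} and, in all dimensions, in \cite{LTTY,DNb}. We claim no novelty for it. We include a proof because we need a linear bound for varying maps.

\begin{Lemma}\label{lem_usc}
Let $T_i\to T$ in $\Diff^2(M)$, and let $\mu_i$ be ergodic for $T_i$ with $\mu_i\to\mu$ weakly. Then
\[
 \limsup_{i\to\infty}\bigl(h_{\mu_i}(T_i)+24\lambda^+(\mu_i)\bigr)\le h_\mu(T)+24\lambda^+(\mu).
\]
\end{Lemma}

\begin{proof}
Let $S$ be one of the maps $T_i,T$. All constants below are independent of this choice.

\emph{Step 1: a determinant.} Define
\[
 L=L_n(x):\bigoplus_{j=0}^nT_{S^jx}M\to\bigoplus_{j=1}^nT_{S^jx}M,\qquad (Lv)_{j+1}=v_{j+1}-\rmD S(S^jx)v_j.
\]
This map is onto, so it has $dn$ positive singular values. For $E\ge0$ put
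\[
 a_n^S(x,E)=\tfrac12\log\det(LL^*+E^2I).
\]
This is continuous in $(S,x,E)$. The matrix $L_{n+m}(x)L_{n+m}(x)^*$ has the diagonal blocks $L_n(x)L_n(x)^*$ and $L_m(S^nx)L_m(S^nx)^*$. By Fischer's determinant inequality, $a_n^S(\cdot,E)$ is a subadditive cocycle.

Row operations of determinant one turn $L$ into $(-F\ \ I)$, where $Fv_0=(\rmD S^j(x)v_0)_{j=1}^n$. Hence
\[
 \det LL^*=\det(I+F^*F)=\det\sum_{j=0}^n\rmD S^j(x)^*\rmD S^j(x).
\]
The right-hand side is at least $\|\rmD S^n(x)^\wedge\|^2$. By Hadamard's inequality in an Oseledets basis $e_1,\dots,e_d$, it is at most $C(x)\prod_k\sum_{j=0}^n|\rmD S^j(x)e_k|^2$. So $a_n^S(x,0)/n$ converges to the sum of the positive exponents at $x$, almost everywhere for every invariant measure.

\emph{Step 2: passing to a finer scale.} Let $d_n(x,y)=\max_{0\le j\le n}\dist(S^jx,S^jy)$. Let $\varrho$ be small, let $A$ have $d_n$-diameter at most $\varrho$, and let $x\in A$. Suppose that $L_n(x)$ has $m$ singular values below $\varrho^{1/4}$. We claim that $A$ splits into at most
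\begin{equation}\label{eq_split}
 \varrho^{-(d+m)}\,2^{n\varrho^{1/4}}
\end{equation}
sets of $d_n$-diameter at most $\varrho^{3/2}$.

For $y\in A$ put $v(y)=(\exp_{S^jx}^{-1}S^jy)_{j=0}^n$. In the Euclidean norm, $|v(y)|\le\varrho\sqrt{n+1}$ and $|Lv(y)|\le C\varrho^2\sqrt n$. Let $V$ be spanned by $\ker L$ and the $m$ small singular directions. The component of $v(y)$ orthogonal to $V$ has norm at most $C\varrho^{7/4}\sqrt n$. The ball of radius $\varrho\sqrt{n+1}$ in $V$ is covered by at most $(3\varrho^{-3/4})^{d+m}\le\varrho^{-(d+m)}$ balls of radius $\varrho^{7/4}\sqrt{n+1}$. This splits $A$ into pieces on which $v$ varies by at most $C\varrho^{7/4}\sqrt{n+1}$.

Fix $y_0$ in a piece. For any $y$ in that piece, at most $C\varrho^{1/2}(n+1)$ indices satisfy $|v_j(y)-v_j(y_0)|>\varrho^{3/2}/4$. Record these indices. At each of them, also record the position of $S^jy$ in a fixed partition of $M$ into at most $\varrho^{-2d}$ sets of diameter at most $\varrho^{3/2}$. There are at most $2^{Cn\varrho^{1/2}\log(1/\varrho)}\le2^{n\varrho^{1/4}}$ records. Points with the same record have $d_n$-distance at most $\varrho^{3/2}$, which proves the claim.

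\emph{Step 3: summing over the scales.} Let $\ep$ be small, $\varrho_k=\ep^{(3/2)^k}$ for $k\ge0$, and $E=\ep^{1/8}$. Let $m_k(x)$ count the singular values of $L_n(x)$ below $\varrho_k^{1/4}$. For a singular value $s<\ep^{1/4}=E^2$,
\[
 \sum_{k:\ s<\varrho_k^{1/4}}\log\frac1{\varrho_k}\le12\log\frac1s\le24\log\frac Es\le12\log\Bigl(1+\frac{E^2}{s^2}\Bigr).
\]
Therefore
\begin{equation}\label{eq_sum}
 \sum_km_k(x)\log(1/\varrho_k)\le24\bigl(a_n^S(x,E)-a_n^S(x,0)\bigr).
\end{equation}

Let $S=T_i$, let $\PC$ be a finite partition of diameter at most $\ep$ with $\mu(\partial\PC)=0$, and fix $N,k_1\ge1$ and $\eta>0$. Put
\[
 \Delta_i=\frac1N\int a_N^{T_i}(\cdot,E)\rmd\mu_i-\lambda^+(\mu_i).
\]
For large $n$, there is a set of $\mu_i$-measure at least $1/2$ on which the right-hand side of \eqref{eq_sum} is at most $24n(\Delta_i+\eta)$ and which meets at most $2^{n(h_{\mu_i}(T_i;\PC)+\eta)}$ atoms of $\bigvee_{j=0}^nT_i^{-j}\PC$. Split this set according to these atoms and to the values of $m_0,\dots,m_{k_1-1}$, for which there are at most $(dn+1)^{k_1}$ possibilities. Then apply \eqref{eq_split} successively at the scales $\varrho_0,\dots,\varrho_{k_1-1}$. As $k_1$ and $\eta$ are arbitrary, Theorem~\ref{thm_ent}(i) gives
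\[
 h_{\mu_i}(T_i)\le h_{\mu_i}(T_i;\PC)+24\Delta_i+\sum_{k\ge0}\varrho_k^{1/4}.
\]
Since $\mu(\partial\PC)=0$, we have $\limsup_ih_{\mu_i}(T_i;\PC)\le h_\mu(T)$. So the upper limit in the lemma is at most
\[
 h_\mu(T)+\frac{24}N\int a_N^T(\cdot,E)\rmd\mu+\sum_{k\ge0}\varrho_k^{1/4}.
\]
Let $\ep\to0$ and then $N\to\infty$.
\end{proof}

\subsection{Random perturbations}\label{sub_random}

Fix an integer $r\ge3$ and $T_0\in\Diff^r(M)$, and put $\hat d=d+d^2$. For an integer $q$, called the \emph{generation}, we always write $\sigma=2^{-q}$. Choose a maximal $\sigma$-separated set $Z_q\subset M$, whose points we call \emph{sites}. Assign to each $y\in M$, measurably, a site $z(y)$ at distance at most $\sigma$.

Let $\beta:\R^d\to[0,1]$ be smooth, with $\beta(y)=1$ for $|y|\le3$ and $\beta(y)=0$ for $|y|\ge4$. For $q\ge q_0$, $z\in Z_q$ and $1\le i\le q^2$, let $\omega_{q,z,i}=(a,B)\in\R^d\times\R^{d\times d}$ be uniformly distributed in $[-1,1]^{\hat d}$, all these \emph{coordinates} being independent. In normal coordinates at $z$, define the vector field
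\[
 X_{q,z,i}(y)=\sigma^{r+1}\beta(y/\sigma)(a+By).
\]
Let $X_\omega$ be the sum of all these fields, and put
\begin{equation}\label{eq_pert}
 T_\omega(x)=T_0\bigl(\exp_xX_\omega(x)\bigr).
\end{equation}
The balls $B(z,4\sigma)$, $z\in Z_q$, have bounded overlap, so generation $q$ contributes $O(q^22^{-q})$ to the $C^r$-norm of $X_\omega$. We take $q_0$ large. Then all $T_\omega$ are diffeomorphisms in a prescribed $C^r$-neighborhood of $T_0$, and they depend continuously on $\omega$.

The next lemma and its proof are adapted from \cite{PPZ}, where the variables are Boolean.

\begin{Lemma}\label{lem_ppz}
Consider finitely many independent random variables $\omega_i$ and finitely many events $G_\alpha$, each depending on at most $k$ of them. Let $0<p<1$. Call $i$ \emph{helpful} at $\omega$ if, for some $\alpha$, resampling $\omega_i$ alone leads into $G_\alpha$ with probability at least $p$. Let $\mathcal B$ be the event that no $G_\alpha$ occurs although at least $m$ indices are helpful. Then $\mathbb P(\mathcal B)\le e^{-pm/k}$.
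\end{Lemma}

\begin{proof}
Let $G_\alpha$ depend on the index set $I_\alpha$, where $1\le|I_\alpha|\le k$. Fix an ordering of all indices.Let $H_i$ be the union of those $G_\alpha$ for which $i$ is the last element of $I_\alpha$. Let $p_i$ be the conditional probability of $H_i$ given the earlier variables. Integrating out the variables, the last one first, we find
\[
 \mathbb E\prod_i\frac{1-\mathbf 1_{H_i}}{1-p_i}\le1,
\]
where a factor is read as $0$ if $p_i=1$. Almost everywhere on $\mathcal B$ the product equals $\prod_i(1-p_i)^{-1}$, which is at least $\exp\sum_ip_i$.

If $\omega\in\mathcal B$ and $i$ is helpful because of $G_\alpha$, then $i\in I_\alpha$. In a uniformly random ordering, $i$ is last in $I_\alpha$ with probability at least $1/k$, and in that case $p_i(\omega)\ge p$. So the average of $\sum_ip_i(\omega)$ over all orderings is at least $pm/k$. Jensen's inequality gives $\mathbb P(\mathcal B)e^{pm/k}\le1$.
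\end{proof}

To follow orbits and derivatives at the same time, we use the frame bundle
\[
 \FC=\{\xi=(x,P): P:\R^d\to T_xM\text{ a linear isomorphism}\},
\]
which has dimension $\hat d$. The group $G=\mathrm{GL}(d,\R)$ acts on it by $\xi g=(x,Pg)$, and this action commutes with the lift
\[
 \hat T(x,P)=(Tx,\rmD T(x)P)
\]
of any diffeomorphism $T$. Fix a $G$-invariant Riemannian metric on $\FC$. Since $\FC/G=M$ is compact, this metric is complete and has positive injectivity radius. For the same reason, the maps $\hat T_\omega^{\pm1}$ have uniformly bounded first and second derivatives in normal coordinates.

Suppose that $\omega_{q,z,i}\in[-\frac12,\frac12]^{\hat d}$, and obtain $\omega^\Delta$ from $\omega$ by adding $\Delta\in[-\frac12,\frac12]^{\hat d}$ to this coordinate. The following hold with a uniform constant $C$.
\begin{enumerate}
\item[(S1)] Over $B(z,2\sigma)$, the $C^1$-distance between $\hat T_{\omega^\Delta}$ and $\hat T_\omega$ is at most $C\sigma^{r+1}$.
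\item[(S2)] For $\xi$ over $B(z,2\sigma)$, the map $\Delta\mapsto\hat T_{\omega^\Delta}(\xi)$ is $C\sigma^{r+1}$-Lipschitz. The image of $[-\frac14,\frac14]^{\hat d}$ contains the ball of radius $\sigma^{r+1}/C$ about $\hat T_\omega(\xi)$.
\end{enumerate}
Indeed, on $B(z,3\sigma)$ the difference $X_{\omega^\Delta}-X_\omega$ is $\sigma^{r+1}$ times the affine field with coefficients $\Delta$. This gives (S1), because $T_0$ is $C^3$. It also shows that $\Delta$ changes the $1$-jet of the field at a given point through a linear isomorphism whose singular values are comparable to $\sigma^{r+1}$. The image of $\xi$ under the lift of $x\mapsto\exp_xX(x)$ is a smooth function of this jet, and this function is a diffeomorphism near the zero jet. The bounds are uniform by equivariance and compactness, so (S2) follows.

\subsection{Discs in the frame bundle}

From now on, estimates are asserted for all sufficiently large $q$. Given $0<u<\hat d$, write $v=(v^u,v^c)\in\R^u\times\R^{\hat d-u}$ and let $|v|$ be the larger of the two Euclidean norms. The \emph{box} of generation $q$ is $\{|v|\le\sigma^{r+1}\}$. A map $R$ on the box is \emph{negligible} if
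\[
 \sup|R|\le\sigma^{r+3}\qquad\text{and}\qquad\Lip R\le\sigma^2.
\]
A \emph{graph with radius $a$, slope $s$, center $c$ and error $e$}, briefly an $(a,s,c,e)$-graph, is the graph of a map $\phi:\{|v^u|\le a\}\to\R^{\hat d-u}$ with $\Lip\phi\le s$ and $\sup|\phi-c|\le e$. We use the usual graph transform in the following form.

\begin{Lemma}\label{lem_graph}
Let $\Phi(v)=(Uv^u,Vv^c)+w+R(v)$, where $R$ is negligible and $\|U^{-1}\|\le1/\alpha\le1$. Suppose that an $(a,s,c,e)$-graph with $s\le1$ lies in the box, and let $0<a'\le\alpha a-|w^u|-\sigma^{r+3}$. Then its image under $\Phi$ contains an
\[
 \Bigl(a',\ \frac{\|V\|s+\sigma^2}{\alpha-\sigma^2},\ Vc+w^c,\ \|V\|e+\sigma^{r+3}\Bigr)\text{-graph}.
\]
\end{Lemma}

\begin{proof}
For $|y'|\le a'$, the map $y\mapsto U^{-1}\bigl(y'-w^u-R^u(y,\phi(y))\bigr)$ is a contraction of the ball $\{|y|\le a\}$. Its fixed point $y$ depends on $y'$ with Lipschitz constant at most $1/(\alpha-\sigma^2)$. The new graph is given by $\phi'(y')=V\phi(y)+w^c+R^c(y,\phi(y))$, and the bounds follow.
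\end{proof}

A \emph{chart} at $\xi=(x,P)$ is a map $\Psi=\exp_\xi\circ\,\Theta$, where $\Theta:\R^{\hat d}\to T_\xi\FC$ is a linear isomorphism. Composing with the action of $g\in G$ gives a chart $\Psi g$ at $\xi g$. We write $\DC(\Psi;a,s,c,e)$ for the family of $\Psi$-images of $(a,s,c,e)$-graphs.

Call a chart \emph{bounded} if $\|P^{\pm1}\|,\|\Theta^{\pm1}\|\le1/\sigma$. There is a constant $b$ such that the bounded charts can be partitioned into at most $\sigma^{-b}$ Borel \emph{cells} with the following property:
\begin{equation}\label{eq_cell}
 (\Psi'2^\gamma)^{-1}\circ\Psi-\mathrm{id}\ \text{ is negligible if $\Psi,\Psi'$ lie in the same cell and $|\gamma|\le\sigma^b$.}
\end{equation}
Here $2^\gamma\in G$ is a scalar matrix. To see this, use a finite atlas of $M$. A bounded chart is then described by $\hat d+\hat d^2$ real numbers, each bounded by a fixed power of $1/\sigma$. Translation by an element $g$ with $\|g^{\pm1}\|\le C/\sigma$ moves its base point into a fixed compact set, where the exponential maps depend smoothly on the base point. So transition maps between nearby charts depend on these numbers, in the $C^1$-norm, with a Lipschitz constant bounded by a fixed power of $1/\sigma$. Cubes whose side is a sufficiently high power of $\sigma$ therefore give the cells. We choose one \emph{representative} in each cell.

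Fix a rational $\kappa\in(0,\frac1{10}]$ and put $\rho=\rho_q=\sigma^{r+1+\kappa}$. A \emph{task} of generation $q$ is a triple $(\SC,\SC',n)$ with $1\le n\le q^2$ and
\begin{equation}\label{eq_task}
 \SC=\DC(\Psi;\rho/2,\,2\sigma,\,c,\,\sigma^{r+2}),\qquad
 \SC'=\DC(\Psi'g;2\rho\sigma^{-\kappa/2},\,\sigma^{3/2},\,0,\,\rho\sigma^\kappa).
\end{equation}
Here $0<u<\hat d$, the charts $\Psi,\Psi'$ are representatives, $c\in\sigma^{r+3}\Z^{\hat d-u}$ satisfies $|c|\le2\rho$, and $g=\diag(2^{m_1},\dots,2^{m_d})$ with integers $|m_i|\le q^2$. There are at most $2^{Cq}$ tasks, and they do not depend on $\omega$.

A \emph{route} is a sequence $z_0,\dots,z_{n-1}$ in $Z_q$. We say that $\omega$ \emph{solves} the task along this route if for every $W\in\SC$ there is $W'\in\SC'$ such that $\hat T_\omega^{-n}W'\subset W$ and $\hat T_\omega^{j-n}W'$ lies over the closed ball $\bar B(z_j,2\sigma)$ for $0\le j<n$. A coordinate is \emph{helpful} for the task if there is a route along which, after resampling this coordinate alone, the task is solved with probability at least $\sigma^{4\hat d\kappa}$.

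\begin{Lemma}\label{lem_sat}
Almost every $\omega$ has the following properties, for every rational $\kappa\in(0,\frac1{10}]$ and all sufficiently large $q$.
\begin{enumerate}
\item[(i)] For each $z\in Z_q$ there is an $i$ with $\omega_{q,z,i}\in[-\frac12,\frac12]^{\hat d}$.
\item[(ii)] If at least $\sigma^{-5\hat d\kappa}$ coordinates of generation $q$ are helpful for a task of generation $q$, then $\omega$ solves this task along some route.
\end{enumerate}
\end{Lemma}

\begin{proof}
Property (i) fails with probability at most $C\sigma^{-d}(1-2^{-\hat d})^{q^2}$, which is summable in $q$.

The set of $\omega$ that solve a given task along a given route is closed, because $\SC'$ is compact by the Arzel\`a--Ascoli theorem. Membership in this set depends only on the restriction of $X_\omega$ to the balls $B(z_j,3\sigma)$. It therefore involves at most $Cnq^2\le q^5$ coordinates of generation $q$. Condition on all other generations and apply Lemma~\ref{lem_ppz}, with one event for each route. Summing over the tasks, we find that (ii) fails with probability at most
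\[
 2^{Cq}\exp\bigl(-2^{\hat d\kappa q}/q^5\bigr).
\]
This is also summable, and the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Shifting the Lyapunov spectrum}

Fix $\omega$ as in Lemma~\ref{lem_sat} and write $T=T_\omega$. Let $\mu$ be any ergodic measure with $h=h_\mu(T)>0$, and let $\lambda_1\ge\dots\ge\lambda_d$ be its exponents. Constants may now depend on $T$ and $\mu$.

The derivative $\rmD\hat T$ acts on the vector bundle $T\FC/G$ over $M$. This cocycle has a positive exponent, since it has $\rmD T$ as a quotient and $\lambda_1>0$ by \eqref{eq_ruelle}. It also has a zero exponent, in the direction of the scalar matrices. Let $u$ be the number of its positive exponents, with multiplicity, and let $2\chi$ be the smallest of them. Let $\Lambda\ge2$ be a Lipschitz constant for $T$ and $T^{-1}$. Choose, in this order, a positive rational $\kappa$, an integer $K$ and positive numbers $\theta,K',\ep$ with
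\begin{equation}\label{eq_const}
\begin{gathered}
 \kappa\le\min\Bigl\{\frac1{10},\frac h{400\hat d\log\Lambda}\Bigr\},\qquad
 K\ge\max\Bigl\{\frac2\chi,\frac{32b}h\Bigr\},\\
 \theta=\frac\kappa{2r+4},\qquad K'=\frac{6K}\theta,\qquad
 \ep\le\min\Bigl\{\frac\chi4,\frac\kappa{8(K'+3K)}\Bigr\}.
\end{gathered}
\end{equation}

Apply Theorem~\ref{thm_red} to both cocycles, with a common function $\ell$. From $\rmD\hat T$ we get charts $\Psi_\xi$ at all frames over almost every point. They satisfy $\Psi_{\xi g}=\Psi_\xi g$ and
\begin{equation}\label{eq_lin}
 \rmD(\Psi_{\hat T\xi}^{-1}\circ\hat T\circ\Psi_\xi)(0)=\diag(U,V),\qquad\|U^{-1}\|\le2^{-\chi},\quad\|V\|\le2^\ep.
\end{equation}
From $\rmD T$ we get frames $\xi_y=(y,P_y)$ with $\|P_y^{\pm1}\|\le\ell(y)$ and
\begin{equation}\label{eq_frame}
 \hat T^n(\xi_y)g_n^{-1}=\xi_{T^ny}N_n(y),\qquad\|N_n(y)^{\pm1}\|\le2^{1+\ep n},
\end{equation}
where $g_n=\diag(2^{\lfloor n\lambda_1\rfloor},\dots,2^{\lfloor n\lambda_d\rfloor})$. Finally, define
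\[
 \AC_q(\xi)=\DC(\Psi_\xi;\rho_q,\,2^{-q},\,0,\,\rho_q).
\]
The essential feature of the next lemma is that $q'$ may exceed $q$. The distance to the reference orbit can thus be reduced, although $V$ need not contract.

\begin{Lemma}\label{lem_block}
There are an integer $q_1$ and a set $\Gamma$ of positive measure, on which $\ell$ is bounded, with the following property. Let $x\in\Gamma$, and let the integers $q,t,n,q'$ and the real number $\gamma$ satisfy
\[
 q\ge q_1,\qquad|t|\le K'q,\qquad Kq\le n\le3Kq,\qquad|q'-q|\le\theta q,\qquad|\gamma|\le2^{-bq}.
\]
If $\xi$ is a frame over $T^tx$ and $W\in\AC_q(\xi)$, then $\hat T^nW$ contains a member of $\AC_{q'}(\hat T^n(\xi)2^\gamma)$.
\end{Lemma}

\begin{proof}
\emph{Step 1: many segments with the same ends.} Put $J=\lfloor q/(4\log\Lambda)\rfloor$. Two points at distance at most $10\sigma$ stay within $10\sigma^{1/2}$ of each other for $2J$ steps in both time directions. By Theorem~\ref{thm_ent}(ii), and by Theorem~\ref{thm_ent}(iii) for $T$ and $T^{-1}$, there are $\ep_0>0$, $N_0$ and a set $Y_0$ of positive measure such that every $y\in Y_0$ satisfies
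\begin{align}
 \mu(B_n(y,\ep_0))&\le2^{-hn/2}&&\text{for }n\ge N_0,\label{eq_bk}\\
 \dist(T^jy,y)&>10\sigma&&\text{for }q\ge N_0,\ 0<|j|\le q^2.\label{eq_iso}
\end{align}
By Birkhoff's theorem, the gaps between the visits of a typical orbit to $Y_0$ during $[-N,N]$ are $o(N)$. So there is a set $Y$ of positive measure, on which $\ell$ is bounded, with the following property. For all large $q$, uniformly in $x\in Y$, any $J$ consecutive integers of modulus at most $(K'+3K)q$ include a $j$ with $T^jx\in Y_0$. By \eqref{eq_const},
\begin{equation}\label{eq_ell}
 \ell(T^jx)\le\sigma^{-\kappa/4}\quad\text{for }x\in Y,\ |j|\le(K'+3K)q,\qquad\text{and}\qquad2^{\ep n}\le\sigma^{-\kappa/4}.
\end{equation}

Fix $q,t,n$. For $x\in Y$ and $y=T^tx$, the two charts
\begin{equation}\label{eq_two}
 \Psi_{\xi_y}\qquad\text{and}\qquad\Psi_{\hat T^n\xi_y}\,g_n^{-1}
\end{equation}
are bounded, by \eqref{eq_frame} and \eqref{eq_ell}. Partition $Y$ into \emph{classes} according to the cells of these charts. There are at most $\sigma^{-2b}\le2^{hn/16}$ classes. For a class $Q$, let
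\[
 Z(Q)=\{z(T^jx):x\in Q,\ t\le j<t+n,\ T^jx\in Y_0\}.
\]
Call $Q$ \emph{poor} if $|Z(Q)|<m$, where $m=\sigma^{-5\hat d\kappa}$.

Consider the windows $[t+iJ,t+(i+1)J)$ for $0\le i<k=\lfloor n/J\rfloor$. For $x$ in a poor class, record the first time $j_i$ in each window with $T^{j_i}x\in Y_0$, together with the site $z(T^{j_i}x)$. Since $k\le5n\log\Lambda/q\le15K\log\Lambda$, the number of records is at most
\[
 (Jm)^k\le q^C\,2^{25\hat d\kappa n\log\Lambda}\le q^C\,2^{hn/16}.
\]
Two orbits with the same record are $\ep_0$-close from time $j_0$ to time $t+n$, which is a period of length at least $n/2$. By \eqref{eq_bk}, the points with a given record have measure at most $2^{-hn/4}$. Hence the poor classes have total measure at most $q^C2^{-hn/8}$.

This bound is summable over all admissible $(q,t,n)$. By the Borel--Cantelli lemma, there are $q_1$ and a set $\Gamma\subset Y$ of positive measure that meets no poor class with $q\ge q_1$. We enlarge $q_1$ as needed below.

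\emph{Step 2: the task.} Let $x,q,t,n,q',\gamma,\xi,W$ be as in the statement, and let $Q$ be the class of $x$. By equivariance we may assume $\xi=\xi_{T^tx}$. Let $\Psi,\Psi'$ be the representatives of the cells of the charts \eqref{eq_two}, and let $g=g_n$. If $W$ is given by the map $\phi$, choose $c\in\sigma^{r+3}\Z^{\hat d-u}$ nearest to $\phi(0)$. Then $|c|\le2\rho$ and $\sup|\phi-c|\le\rho\sigma+C\sigma^{r+3}$. These data define a task \eqref{eq_task}. By \eqref{eq_cell} and Lemma~\ref{lem_graph} with $U,V$ the identity, $W$ contains a member of $\SC$.

In the same way, every member of $\SC'$ contains a member of
\[
 \DC\bigl(\Psi_{\hat T^n(\xi)2^\gamma};\ \rho\sigma^{-\kappa/2},\ 2\sigma^{3/2},\ 0,\ 2\rho\sigma^\kappa\bigr).
\]
The choice of $\theta$ gives $\rho\sigma^{\kappa/2}\le\rho_{q'}\le\rho\sigma^{-\kappa/2}$ and $2^{-q'}\ge\sigma^{1+\theta}$. So such a disc contains a member of $\AC_{q'}(\hat T^n(\xi)2^\gamma)$.

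It remains to show that $\omega$ solves the task. Since $Q$ is not poor, Lemma~\ref{lem_sat}(ii) reduces this to finding a helpful coordinate at each site $z\in Z(Q)$.

\emph{Step 3: changing one coordinate.} Let $z\in Z(Q)$. Choose $x'\in Q$ and $0\le j_*<n$ such that $y=T^tx'$ satisfies $T^{j_*}y\in Y_0$ and $z(T^{j_*}y)=z$. Put $\eta_j=\hat T^j\xi_y$ and $\Psi_j=\Psi_{\eta_j}$, and let $U_j,V_j$ be the blocks \eqref{eq_lin} at $\eta_j$. We use the route $z_j=z(T^jy)$. By \eqref{eq_ell}, the $\Psi_j$-image of the box lies over $B(T^jy,\sigma)\subset B(z_j,2\sigma)$.

Choose a coordinate at $z$ as in Lemma~\ref{lem_sat}(i), and add $\Delta$ to it. By \eqref{eq_iso}, this does not change the map over $B(T^jy,\sigma)$ for $j\ne j_*$, $0\le j<n$. On the box we can therefore write
\[
 \Psi_{j+1}^{-1}\circ\hat T_{\omega^\Delta}\circ\Psi_j(v)=(U_jv^u,V_jv^c)+w_j+R_j(v),\qquad R_j(0)=0,
\]
where $w_j=0$ for $j\ne j_*$. The bound on second derivatives, (S1) and \eqref{eq_ell} give $\Lip R_j\le C\sigma^{r+1-3\kappa/4}$. So all $R_j$ are negligible.

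We aim at the vector $w_*=(0,-V_{j_*}\cdots V_0c)$, which has norm at most $2\rho\sigma^{-\kappa/4}$. The point $\Psi_{j_*+1}(w_*)$ is within $C\sigma^{r+1+\kappa/2}$ of $\eta_{j_*+1}$. By (S2), some $\Delta_*\in[-\frac14,\frac14]^{\hat d}$ gives $w_{j_*}=w_*$. If all entries of $\Delta-\Delta_*$ have modulus at most $\sigma^{4\kappa}$, then (S2) also gives
\begin{equation}\label{eq_aim}
 |w_{j_*}-w_*|\le C\sigma^{-\kappa/4}\sigma^{r+1+4\kappa}\le\rho\sigma^{2\kappa}.
\end{equation}
Resampling the coordinate produces such a $\Delta$ with probability $\sigma^{4\hat d\kappa}$. We check that every such $\omega^\Delta$ solves the task along the chosen route.

Since $x'\in Q$, every member of $\SC$ contains a $(\rho/4,3\sigma,c,2\sigma^{r+2})$-graph in the chart $\Psi_0$. Apply Lemma~\ref{lem_graph} $n$ times with $\alpha=2^\chi$, noting that $|w_j^u|\le\rho\sigma^{2\kappa}$. We obtain $(a_j,s_j,c_j,e_j)$-graphs in the charts $\Psi_j$, where
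\begin{align*}
 a_{j+1}&=\min\{2^{\chi/2}a_j,\ 4\rho\sigma^{-\kappa/2}\},& s_{j+1}&=2^{-\chi/2}s_j+\sigma^2,\\
 c_{j+1}&=V_jc_j+w_j^c,& e_{j+1}&=2^\ep e_j+\sigma^{r+3}.
\end{align*}
By \eqref{eq_ell} and \eqref{eq_aim},
\[
 e_j\le3\sigma^{r+2-\kappa/4},\qquad|c_j|\le2\rho\sigma^{-\kappa/4}\ \ (j\le j_*),\qquad|c_j|\le\rho\sigma^{7\kappa/4}\ \ (j>j_*).
\]
So all these graphs lie in the box, as Lemma~\ref{lem_graph} requires. Since $n\ge Kq$, we have $2^{-\chi n/2}\le\sigma$. Hence $a_n=4\rho\sigma^{-\kappa/2}$ and $s_n\le C\sigma^2$.

Finally, $\Psi_ng^{-1}$ lies in the cell of $\Psi'$. One more application of Lemma~\ref{lem_graph} shows that the last disc contains a member of $\SC'$. Thus the coordinate is helpful.
\end{proof}

\begin{Theorem}\label{thm_shift}
Let $3\le r<\infty$ and $T_0\in\Diff^r(M)$, and let $T_\omega$ be given by \eqref{eq_pert} with $q_0$ large. For almost every $\omega$, the following holds for every ergodic measure $\mu$ of $T_\omega$ with positive entropy. There is $\delta_0>0$ such that, whenever $|\delta|\le\delta_0$, the map $T_\omega$ has an ergodic measure with the Lyapunov exponents
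\[
 \lambda_1(\mu)+\delta,\ \dots,\ \lambda_d(\mu)+\delta.
\]
In particular, $T_\omega$ has a hyperbolic periodic orbit $O$ with $\lambda^+(O)>\lambda^+(\mu)$.
\end{Theorem}

\begin{proof}
We keep the notation above and assume $q_1\ge2/\theta$. Almost every point is non-periodic, so there is a set $\Gamma'\subset\Gamma$ of positive measure whose return times are at least $Kq_1$. Put $\delta_0=2^{-bq_1}\mu(\Gamma')$ and $\gamma=\delta/\mu(\Gamma')$. Choose $x\in\Gamma'$ that satisfies Birkhoff's theorem for the countably many bounded functions used below. Let $0=\tau_0<\tau_1<\dots$ be its visit times to $\Gamma'$, and let $\xi$ be a frame over $x$.

\emph{Step 1: dividing time into blocks.} Define
\[
 q(t)=q_1+\Bigl\lceil\frac1{K'}\min_i|t-\tau_i|\Bigr\rceil.
\]
If $0\le n\le3Kq(t)$, then $|q(t+n)-q(t)|\le\theta q(t)/2+1\le\theta q(t)$. Starting at $t=0$, proceed as follows. If the next $\tau_i>t$ is more than $3Kq(t)$ steps away, advance by $Kq(t)$. Otherwise advance to $\tau_i$.

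At each stage the next visit is at least $Kq(t)$ steps away. This is true at a visit time. After an advance of the first kind, more than $2Kq(t)$ steps remain, while $q$ has at most doubled. So the block starting at $t$ has length between $Kq(t)$ and $3Kq(t)$. Moreover, $t$ is within $K'q(t)$ of a visit to $\Gamma'$.

Thus Lemma~\ref{lem_block} applies to every block. Start with any disc in $\AC_{q_1}(\xi)$. Use the parameter $\gamma$ on the blocks that begin at a visit time, where $q=q_1$, and the parameter $0$ on all others. The preimages of the resulting discs are nested compact sets. A frame $\eta$ in their intersection satisfies
\[
 \dist\bigl(\hat T^{\tau_i}\eta,\ \hat T^{\tau_i}(\xi)2^{i\gamma}\bigr)\le1\qquad\text{for all }i\ge0.
\]

\emph{Step 2: the exponents.} If two frames $(x',P')$ and $(x'',P'')$ are at distance at most $1$, then $P''P'^{-1}$ and its inverse are uniformly bounded. Indeed, this linear map is unchanged by the action of $G$, and the set of such pairs is compact modulo $G$. Let $\eta$ lie over $y$. We obtain linear maps $B_i$ with $\|B_i^{\pm1}\|\le C$ and
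\begin{equation}\label{eq_conj}
 \rmD T^{\tau_j-\tau_i}(T^{\tau_i}y)=2^{(j-i)\gamma}\,B_j\,\rmD T^{\tau_j-\tau_i}(T^{\tau_i}x)\,B_i^{-1}\qquad(i\le j).
\end{equation}

Fix $1\le k\le d$. Put $f_N=\log\|(\rmD T^N)^{\wedge k}\|$ and $v_N=\sum_{j=0}^{N-1}\mathbf 1_{\Gamma'}\circ T^j$, and let $\vartheta\ge0$ be the waiting time until the first visit to $\Gamma'$. Move both ends of an interval $[s,s+N]$ forward to visit times and apply \eqref{eq_conj}. Since $\rmD T^{\pm1}$ is bounded, we get
\[
 \bigl|f_N(T^sy)-f_N(T^sx)-k\gamma\,v_N(T^sx)\bigr|\le C\min\{N,\ 1+\vartheta(T^sx)+\vartheta(T^{s+N}x)\}.
\]
Let $\nu$ be a limit of the empirical measures of $y$, and put $\Sigma_k=\lambda_1+\dots+\lambda_k$. As $f_N$ is continuous, averaging over $s$ gives
\begin{align*}
 \int\Bigl|\frac{f_N}N-\Sigma_k-k\delta\Bigr|\rmd\nu
 \le{}&\int\Bigl|\frac{f_N}N-\Sigma_k\Bigr|\rmd\mu+k|\gamma|\int\Bigl|\frac{v_N}N-\mu(\Gamma')\Bigr|\rmd\mu\\
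 &+C\int\min\Bigl\{1,\frac{1+\vartheta}N\Bigr\}\rmd\mu.
\end{align*}
The right-hand side tends to zero as $N\to\infty$. So $f_N/N\to\Sigma_k+k\delta$ holds $\nu$-almost everywhere, for each $k$. Almost every ergodic component of $\nu$ therefore has the required exponents.

For the last assertion, note that $\lambda_1>0>\lambda_d$, by \eqref{eq_ruelle} for $T$ and $T^{-1}$. For small $\delta>0$, the new measure has exponents of both signs, no zero exponent, and a larger value of $\lambda^+$ than $\mu$. Theorem~\ref{thm_per} provides the periodic orbit.
\end{proof}

\subsection{The main theorem}

We can now compare the two entropies. Part (i) below extends the first conclusion of Kawan's theorem and can also be deduced from \cite{LTTY}. Parts (ii) and (iii) are the new statements.

\begin{Theorem}\label{thm_main}
Let $M$ be a closed manifold of any dimension.
\begin{enumerate}
\item[(i)] If $T\in\Diff^2(M)$ satisfies $h_{\tp}(T)=h_{\rst}(T)>0$, then $T$ has an ergodic measure of maximal entropy. Every such measure is an SRB measure and maximizes $\lambda^+$.
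\item[(ii)] Let $3\le r<\infty$ and $T_0\in\Diff^r(M)$, and let $T_\omega$ be given by \eqref{eq_pert} with $q_0$ large. For almost every $\omega$, every invariant measure of $T_\omega$ that maximizes $\lambda^+$ has zero entropy, and $h_{\tp}(T_\omega)<h_{\rst}(T_\omega)$ unless $h_{\rst}(T_\omega)=0$.
\item[(iii)] Let $2\le r\le\infty$. For every $c>0$, the set
\[
 \{T\in\Diff^r(M):h_{\tp}(T)=h_{\rst}(T)\ge c\}
\]
is nowhere dense. Hence a generic $T\in\Diff^r(M)$ satisfies $h_{\tp}(T)<h_{\rst}(T)$ or $h_{\rst}(T)=0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $H$ be the common value. Take ergodic measures $\mu_i\to\mu$ with $h_{\mu_i}(T)\to H$. Lemma~\ref{lem_usc} and \eqref{eq_ruelle} give $25H\le h_\mu(T)+24\lambda^+(\mu)$. Since $\lambda^+(\mu)\le H$, the measure $\mu$ has maximal entropy, and so do almost all of its ergodic components. Any ergodic $\nu$ of maximal entropy satisfies $H=h_\nu(T)\le\lambda^+(\nu)\le H$. So it maximizes $\lambda^+$ and is an SRB measure.

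(ii) Almost all ergodic components of a maximizing measure are maximizing. By Theorem~\ref{thm_shift}, they have zero entropy. The second claim now follows from (i).

(iii) Suppose that the set is dense in some nonempty open set. The function $h_{\rst}$ is locally bounded, and a finite union of nowhere dense sets is nowhere dense. So there is $a>0$ such that
\[
 \EC=\{T\in\Diff^r(M):a\le h_{\tp}(T)=h_{\rst}(T)\le\tfrac{49}{48}a\}
\]
is dense in a nonempty open set $\UC$. By upper semicontinuity, there is a $C^1$-open set $\VC$, meeting $\UC$, on which $h_{\rst}<\frac{25}{24}a$.

Choose a $C^\infty$-map $T_0\in\UC\cap\VC$. For some finite $r'\ge3$, there is a $C^{r'}$-open neighborhood of $T_0$ that lies in $\VC$ and whose $C^\infty$-elements all lie in $\UC$. This neighborhood contains a map $T$ for which the conclusion of Theorem~\ref{thm_shift} holds. Approximating $T$ by smooth maps, and these by elements of $\EC$, we find $T_i\in\EC$ with $T_i\to T$ in $\Diff^2(M)$.

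Choose ergodic measures $\mu_i$ with $h_{\mu_i}(T_i)\ge h_{\tp}(T_i)-1/i$. Along a subsequence, $\mu_i\to\mu$ and $h_{\rst}(T_i)\to H\ge a$. Lemma~\ref{lem_usc} and \eqref{eq_ruelle} give $h_\mu(T)+24\lambda^+(\mu)\ge25H$. Hence some ergodic component $\nu$ of $\mu$ satisfies
\[
 h_\nu(T)+24\lambda^+(\nu)\ge25H.
\]
Since $T\in\VC$, we have $24\lambda^+(\nu)<25a\le25H$, and so $h_\nu(T)>0$. By \eqref{eq_ruelle}, also $\lambda^+(\nu)\ge H$.

Theorem~\ref{thm_shift} now yields a hyperbolic periodic orbit $O$ of $T$ with $\lambda^+(O)>H$. This orbit persists for $T_i$, and its exponents vary continuously. By \eqref{eq_res}, $\lim_ih_{\rst}(T_i)\ge\lambda^+(O)>H$, a contradiction. The last assertion follows by taking $c=1,\frac12,\frac13,\dots$.
\end{proof}

Wherever the restoration entropy is robustly positive, the strict inequality holds on an open dense set.

\begin{Corollary}\label{cor_open}
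Let $2\le r\le\infty$. Let $\mathcal N\subset\Diff^r(M)$ be the open set of diffeomorphisms that have a hyperbolic periodic orbit other than a sink, or that act on real cohomology with spectral radius greater than one. Then $h_{\tp}<h_{\rst}$ on an open dense subset of $\mathcal N$.
\end{Corollary}

\begin{proof}
By Theorem~\ref{thm_main}(iii), it suffices to show that $h_{\rst}$ is locally bounded away from zero on $\mathcal N$. In the first case this follows from \eqref{eq_res} and the persistence of the orbit. In the second case, pulling back by $T^n$ multiplies the supremum norm of a differential form by at most $\max_x\|\rmD T^n(x)^\wedge\|$. So $h_{\rst}(T)$ is at least the logarithm of the spectral radius, which is locally constant.
\end{proof}

The set $\mathcal N$ contains all Anosov diffeomorphisms, mixing or not. It also contains systems like the following one, to which arguments based on periodic orbits do not apply.

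\begin{Example}
Let $T_A$ be the automorphism of $\T^2$ induced by $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Let $R$ be a minimal translation of $\T^k$, $k\ge1$, and put $T=T_A\times R$. Then
\[
 h_{\tp}(T)=h_{\rst}(T)=\log\frac{3+\sqrt5}2.
\]
This map has no periodic point, and each of its ergodic measures has $k$ zero exponents. Its action on cohomology has spectral radius greater than one. By Corollary~\ref{cor_open}, for $2\le r\le\infty$, the strict inequality holds on an open dense subset of the $C^r$-diffeomorphisms homotopic to $T$.
\end{Example}

\section{Concluding remarks}\label{sec_end}

For a generic $C^r$-diffeomorphism, $r\ge2$, either both critical data rates are zero, or regular observability needs a strictly larger channel capacity than observability. We have not excluded the first possibility. Showing that the restoration entropy is generically positive appears to require a $C^r$-closing lemma for systems of zero entropy. Our perturbations do not preserve volume, so the conservative case is not covered either.

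Theorem~\ref{thm_shift} also has a consequence unrelated to state estimation. If $T_\omega$ has positive topological entropy, the theorem almost surely provides uncountably many hyperbolic ergodic measures. One of them is not periodic, and so there is a transverse homoclinic point \cite{Kat}. Thus, for finite $r\ge3$ and in every dimension, almost every $T_\omega$ has either zero topological entropy or a horseshoe.

\end{document}
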